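# Learning the Best Private Learner from Public Tasks: Sharp Thresholds for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A private hypernetwork is trained on public tasks and then turns a private dataset into a model through one noisy average. We ask how many public tasks are needed to match the *best* private algorithm that knows the task distribution and receives $n$ examples. We answer this for convex Lipschitz losses on the unit ball, a fixed small regret, and privacy parameters at most one, uniformly over dimensions and task distributions. Under $\rho$-zCDP the number is $\exp((1+o(1))\rho n^2)$ as $\rho n^2\to\infty$. Under $\epsilon$-DP it is $\Theta(e^{\epsilon n})$. Under $(\epsilon,\delta)$-DP with $n\ge1+\epsilon^{-1}\log(1/\delta)$, no finite number suffices for learners with at most $1/(200\delta)$ private examples.

The zCDP threshold is attained by an explicit, computationally inefficient hypernetwork. It pools encodings of constant-size blocks, adds Gaussian noise once, and uses $O(n)$ private examples. We also determine the unavoidable overhead in private examples under zCDP, for linear predictors and for nonconvex losses. Finally, we show that the optimal private risk can be approached with no overhead for each fixed task distribution, although at no uniform rate.

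## 1 Introduction

Differentially private (DP) training becomes more expensive as the model grows. Even for convex Lipschitz losses, a model with $d$ parameters needs on the order of $\sqrt d$ private examples in the worst case (Bassily et al., 2019). A recent line of work learns the private algorithm itself from public or simulated tasks (Räisä et al., 2024; Nishikawa et al., 2026; Alrawajfeh et al., 2026). In the DP-DeepSets method of Nishikawa et al., an encoder maps private examples to vectors, their average receives Gaussian noise, and a decoder produces the model. Both maps are fitted on $M$ public datasets.

Nishikawa et al. analyze this method for linear regression under one family of task distributions. Their bound contains the term $d^2/\sqrt M$, and their point of comparison is one version of DP-SGD. The promise of the approach is much larger: training should discover whichever private algorithm suits the tasks. This raises the following question.

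> *Can the best private algorithm for an unknown task distribution be learned from public tasks, and how many tasks does this take?*

We compare against all private algorithms with $n$ examples, including those that know the task distribution exactly. The answer depends sharply on the privacy definition.

| Privacy definition | Public tasks needed | Private examples that suffice |
|---|---|---|
| $\epsilon$-DP | $\Theta(e^{\epsilon n})$ | $O(n)$ |
| $\rho$-zCDP | $\exp(\rho n^2+O(\sqrt\rho\,n))$ | $O(n)$ |
| $(\epsilon,\delta)$-DP | no finite number | n/a |

*Table 1. Dimension-free thresholds for convex Lipschitz losses at fixed regret, for $1/n\le\epsilon,\sqrt\rho\le1$. The last row assumes $n\ge1+\epsilon^{-1}\log(1/\delta)$ and at most $1/(200\delta)$ private examples.*

The paper makes four contributions.

1. **A universal hypernetwork.** For convex Lipschitz losses, one noisy average of block encodings matches every zCDP algorithm on every task distribution. At fixed regret, the overhead in private examples is a constant factor. No sample size depends on $d$, and neither does the embedding dimension (Theorem 1).
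2. **Matching lower bounds.** The exponents $\epsilon n$ and $\rho n^2$ are exact, including their leading constants. The lower bounds hold for a linear loss, even if the learner has up to a constant times $\sqrt d$ private examples (Theorem 2).
3. **The cost in private examples.** Under zCDP and for large $n$, regret $\alpha$ for linear predictors costs $\Theta(n/\alpha)$ private examples if public examples are grouped by task, and $\Theta(n/\alpha^2)$ if they are not. Without convexity, the cost at fixed regret is $\Theta(\sqrt\rho\,n^2)$ (Theorem 4).
4. **Exact optimality in the limit.** For bounded Lipschitz losses and all three definitions, one procedure approaches the optimal private risk on every task distribution, with exactly the same sample size and privacy parameters (Theorem 5).

**Related work.** Much of the theory of public data assumes that public and private examples have the same distribution (Alon et al., 2019; Ben-David et al., 2023; Ullah et al., 2024). Here they come from different tasks, which are related only through an unknown distribution. Khodak et al. (2023) learn predictions that improve particular private algorithms. Chen et al. (2026) study private Bayesian estimation with a known Gaussian prior. Aliakbarpour et al. (2024) study non-private meta-learning with few examples per task. We know of no earlier bound on the number of tasks needed to compete with all private algorithms.

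Our upper bounds build on several known ideas. Sampling a codebook from the output of a private algorithm is due to Beimel et al. (2019). Enumerating models from public examples and then choosing privately is standard in semi-private learning (Alon et al., 2019; Hopkins et al., 2022; Ben-David et al., 2023). The architecture combines sample-and-aggregate (Nissim et al., 2007) with the projection mechanism (Nikolov et al., 2013; Nikolov, 2023). Theorem 4 uses private mirror descent over a polytope, as in Talwar et al. (2014).

Our lower bounds use fingerprinting (Bun et al., 2014; Dwork et al., 2015) and a selection argument in the spirit of Steinke and Ullman (2017). The exact exponents come from a mechanism that identifies one of $e^{\rho n^2}$ tasks with constant probability. This matches the exponent in the information bound of Bun and Steinke (2016).

## 2 Background

### 2.1 Differential Privacy

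Two datasets are adjacent if they differ in at most one example. An algorithm $A$ is $(\epsilon,\delta)$-DP if $\Pr(A(S)\in E)\le e^\epsilon\Pr(A(S')\in E)+\delta$ for all adjacent $S,S'$ and events $E$. It is $\epsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if the Rényi divergences satisfy $\mathsf D_\lambda(A(S)\|A(S'))\le\lambda\rho$ for all $\lambda>1$. We always take $\epsilon,\rho>0$. DP-DeepSets and full-batch DP-SGD both satisfy zCDP.

**Proposition 1 (Bun and Steinke, 2016).**

1. Adding $\mathcal N(0,s^2I)$ to a query of Euclidean sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. The zCDP parameters add under adaptive composition.
2. $\epsilon$-DP implies $\epsilon^2/2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
3. If $A$ is $\rho$-zCDP and $S,S'$ differ in $c$ examples, then $\mathsf D_\lambda(A(S)\|A(S'))\le\lambda\rho c^2$ and $\mathrm{KL}(A(S)\|A(S'))\le\rho c^2$.

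Each definition is a condition on a pair of output distributions. The condition is preserved by post-processing and by mixing pairs with common weights. For zCDP, the latter is the joint quasi-convexity of Rényi divergence (van Erven and Harremoës, 2014).

### 2.2 Stochastic Gradient Descent

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A *convex problem* is a loss $\ell(w,z)$ that is convex and 1-Lipschitz in $w\in\mathbb R^d$, to be minimized over $\mathbb B$. We normalize $\ell(0,z)=0$, so that $|\ell|\le1$ on $\mathbb B$. A *task* $\tau$ is a distribution on examples, and $F_\tau(w)=\mathbb E_{z\sim\tau}\ell(w,z)$.

For a closed convex set $W\subseteq\mathbb B$, let $\mathrm{SGD}_W(z_{1:T})$ be the averaged iterate of one-pass projected subgradient descent on $W$ with step size $2/\sqrt T$.

**Proposition 2 (see Shalev-Shwartz and Ben-David, 2014, Chapter 14).** If $z_{1:T}\sim\tau^T$, then $\mathbb EF_\tau(\mathrm{SGD}_W(z_{1:T}))\le\min_WF_\tau+2/\sqrt T$.

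## 3 Framework: Competing with the Best Private Algorithm

Let $\pi$ be a distribution over tasks. For an algorithm $A$ on $n$ examples, define
$$R_\pi(A)=\mathbb E_{\tau\sim\pi,\ S\sim\tau^n}F_\tau(A(S)),\qquad \mathrm{OPT}_\pi(n)=\inf_AR_\pi(A).$$
The infimum is over all algorithms satisfying a given privacy condition. We call this class the *benchmark*. Its members may depend on $\pi$ in any way.

A *meta-learner* does not know $\pi$. It receives $m$ public examples from each of $M$ independent tasks drawn from $\pi$. It returns an algorithm $\hat A$ on $N$ private examples, which must be private for every value of the public data. Its *regret* is
$$\mathbb ER_\pi(\hat A)-\mathrm{OPT}_\pi(n).$$

Primed parameters $\epsilon',\delta',\rho'$ refer to the privacy of $\hat A$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A hypothesis written with $\gtrsim$ requires a sufficiently large constant.

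### 3.1 A Hypernetwork Architecture over a Menu of Models

Fix $\alpha\in(0,1/3]$ and let $T=\lceil\alpha^{-2}\rceil$. The architecture is specified by a finite *menu* $\mathcal W\subset\mathbb B$. Put $W=\mathrm{conv}(\mathcal W)$ and $L=\log(2|\mathcal W|)$. The lemma of Johnson and Lindenstrauss (1984), applied to the vectors $u\pm v$, gives $G\in\mathbb R^{D\times d}$ with $D\lesssim L/\alpha^4$ and
$$|\langle Gu,Gv\rangle-\langle u,v\rangle|\le\alpha^2\qquad(u,v\in\mathcal W).\tag{1}$$
By bilinearity, (1) holds on all of $W$. In particular, $\|Gw\|\le\sqrt2$ on $W$.

Split the private data into $B=\lfloor N/T\rfloor$ disjoint blocks $S_1,\dots,S_B$ of size $T$. The encoder, noisy embedding and decoder are
$$\phi_1(S_b)=G\,\mathrm{SGD}_W(S_b),\qquad y=\frac1B\sum_{b=1}^B\phi_1(S_b)+\xi,\qquad \phi_2(y)\in\arg\min_{w\in W}\|y-Gw\|,$$
where $\xi\sim\mathcal N(0,s^2I_D)$ and $s^2=4/(\rho'B^2)$. The average has sensitivity at most $2\sqrt2/B$, so the output $\phi_2(y)$ is $\rho'$-zCDP.

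This is the form of DP-DeepSets, with two differences. The encoder reads a block of examples, and both maps are given explicitly rather than as fitted neural networks.

### 3.2 Training on Public Tasks

Take one example from each public task, giving $z_1,\dots,z_M$. The menu consists of all models that SGD produces from $T$ of them:
$$\mathcal W=\{\mathrm{SGD}_{\mathbb B}(z_{i_1},\dots,z_{i_T}):i_1<\dots<i_T\}.\tag{2}$$
Thus $|\mathcal W|\le M^T$ and $L\lesssim\alpha^{-2}\log M$.

## 4 Theoretical Analysis: The Number of Public Tasks

### 4.1 Upper Bound for the Hypernetwork

For a finite set $\mathcal U$ of models, let
$$C_\pi(\mathcal U)=\mathbb E_{\tau\sim\pi}\min_{u\in\mathcal U}F_\tau(u),\qquad C^*_\pi(K)=\inf_{|\mathcal U|\le K}C_\pi(\mathcal U).$$
Thus $C^*_\pi(K)$ is the risk of the best codebook of $K$ models. Define
$$H=\begin{cases}\epsilon n+\log(1/\alpha)&\text{for the $\epsilon$-DP benchmark},\\ \big(\sqrt\rho\,n+\sqrt{\log(1/\alpha)}\big)^2&\text{for the $\rho$-zCDP benchmark}.\end{cases}$$

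**Theorem 1.** Consider any convex problem and any $\pi$. Let $\alpha\in(0,1/3]$, $\rho'\le1$, $M\ge T$, and
$$N\gtrsim\alpha^{-5}\sqrt{\log M/\rho'}.$$
The hypernetwork of Section 3 is $\rho'$-zCDP and has embedding dimension $D\lesssim\alpha^{-6}\log M$. Moreover:

1. Its expected risk is at most $C^*_\pi(K)+9\alpha$ for every positive integer $K\le\alpha M/T$.
2. If $M\ge4\alpha^{-3}\log(1/\alpha)\,e^H$, its regret is at most $13\alpha$.

For $\epsilon'\le1$ and $N\gtrsim\alpha^{-4}\log M/\epsilon'$, the $\epsilon'$-DP exponential mechanism on the same menu also satisfies both statements.

The proof is in Appendix A. Privacy forces every benchmark algorithm to be nearly matched by a codebook of about $e^H$ models, and the public menu contains a comparable codebook.

Under zCDP, choosing one menu entry with the exponential mechanism would use order $H/\sqrt\rho\approx\sqrt\rho\,n^2$ examples. Convexity lets the hypernetwork estimate a point of the convex hull instead. At fixed $\alpha$, this takes only order $\sqrt{H/\rho}\approx n$ examples.

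### 4.2 Lower Bound for All Meta-Learners

Define
$$H_0=\begin{cases}\min\{\epsilon n,\ d/100\}&\text{for the $\epsilon$-DP benchmark},\\ \min\{\rho n^2,\ d/100\}&\text{for the $\rho$-zCDP benchmark},\\ d/100&\text{for the $(\epsilon,\delta)$-DP benchmark with } n\ge1+\epsilon^{-1}\log(1/\delta).\end{cases}$$

**Theorem 2.** Let $\ell(w,z)=-\langle w,z\rangle/\sqrt d$ for $z\in\{\pm1\}^d$, where $d\ge260\log(400n)$. Consider any $(\epsilon',\delta')$-DP meta-learner, with any $m$, such that
$$Ne^{\epsilon'}\le\sqrt d/50,\qquad N\delta'\le1/200,\qquad M\le e^{H_0}/200.$$
Then its regret exceeds $1/40$ for some $\pi$.

The proof is in Appendix B. The hard distribution is uniform on $\lfloor e^{H_0}\rfloor$ random product distributions. An algorithm that knows this list can recognize the current task privately. The meta-learner has probably never seen that task, and it has too few examples to learn the task from scratch.

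**Comparison in the high-dimensional regime.** Let $M^*$ be the least $M$ with the following property. For some $N$, every convex problem in every dimension has a meta-learner with regret at most $\alpha$ for all $\pi$, under the same privacy condition as the benchmark.

**Corollary 3.** Let $\alpha\le1/40$ and $\epsilon,\rho\le1$. There is a constant $c_\alpha$, depending only on $\alpha$, such that:

1. Under $\epsilon$-DP, $\ e^{\epsilon n}/200\le M^*\le c_\alpha e^{\epsilon n}$.
2. Under $\rho$-zCDP, $\ \rho n^2-\log200\le\log M^*\le\rho n^2+c_\alpha(1+\sqrt\rho\,n)$.
3. Under $(\epsilon,\delta)$-DP with $n\ge1+\epsilon^{-1}\log(1/\delta)$, no finite $M$ suffices with $N\le1/(200\delta)$.

When $\epsilon n\ge1$, respectively $\sqrt\rho\,n\ge1$, the upper bounds hold with $m=1$ and $N\le c_\alpha n$.

The upper bounds are Theorem 1 with $\alpha/13$ in place of $\alpha$. The lower bounds follow from Theorem 2 by fixing $N$ and letting $d$ grow. A zCDP meta-learner is first converted to an $(\epsilon',1/(200N))$-DP one by Proposition 1.

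For scale, Nishikawa et al. use 128 private examples and 30,000 public datasets. At $(\epsilon,\delta)=(1,10^{-5})$, their stated noise calibration gives $\rho n^2\approx349$, whereas $\log M\approx10$. A guarantee of optimality at such sizes must therefore rest on assumptions about the tasks. The first part of Theorem 1 covers one such assumption.

## 5 Theoretical Analysis: The Number of Private Examples

### 5.1 The Overhead of a Uniform Guarantee

Theorem 1 gives the meta-learner more private examples than the benchmark. We now show that some overhead is unavoidable, however many public tasks are available.

Let both the benchmark and the meta-learner be $\rho$-zCDP. For a class of problems, let $N^*$ be the least $N$ such that every problem in the class has a meta-learner, with some finite $M$, whose regret is at most $\alpha$ for all $\pi$. We consider two classes.

- A *linear prediction problem* has $\ell(w,z)=g_z(\langle w,x_z\rangle)$, where $\|x_z\|\le1$ and $g_z$ is convex and 1-Lipschitz with $g_z(0)=0$.
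- A *learnable problem* has an arbitrary set of models and a loss in $[-1,1]$. We require only that some non-private learner has expected excess risk tending to zero uniformly over tasks.

**Theorem 4.** Let $\rho\le1$ and $\alpha\le1/50$, and let $n$ be sufficiently large in terms of $\rho$ and $\alpha$.

1. For linear prediction with $m$ unrestricted, $N^*\asymp n/\alpha$.
2. For linear prediction with $m=1$, $N^*\asymp n/\alpha^2$.
3. For learnable problems with $m$ unrestricted, $\sqrt\rho\,n^2\lesssim N^*\lesssim\sqrt\rho\,n^2/\alpha^2$.

The first two upper bounds use $\exp((1+o(1))\rho n^2)$ public tasks as $n\to\infty$.

The proof is in Appendix C. When $m=1$, the public data form an unstructured pool. The first two parts therefore measure the worst-case value of organizing public data into tasks: it saves a factor of order $1/\alpha$ in private examples. The third part shows that the linear dependence on $n$ in Corollary 3 fails without convexity.

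### 5.2 No Overhead in the Limit

The hard distributions for the first and third parts of Theorem 4 depend on $M$. For a fixed distribution, the overhead disappears.

**Theorem 5.** Let the example space be standard Borel. Let $\ell$ be measurable, bounded by 1, and Lipschitz in $w\in\mathbb B$ uniformly in $z$. Convexity is not required. Fix $n$ and any of the three privacy conditions. There is a meta-learner with $m=n+1$ and $N=n$ that satisfies exactly this condition and has
$$\lim_{M\to\infty}\mathbb ER_\pi(\hat A)=\mathrm{OPT}_\pi(n)\qquad\text{for every }\pi.$$

The difficulty is that risk is an average over datasets, while privacy must hold on every adjacent pair. Approximating an optimal algorithm on average can destroy its privacy. Appendix D uses duality to construct one countable family of exactly private algorithms that approaches the optimum for every $\pi$.

## 6 Conclusion

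For convex Lipschitz losses, a hypernetwork that adds noise once can match the best zCDP algorithm for any task distribution, up to a fixed regret and a constant factor in private examples. The worst-case cost is $\exp((1+o(1))\rho n^2)$ public tasks, and no other method lowers this exponent. Pure DP has threshold $e^{\epsilon n}$. Approximate DP has no dimension-free threshold in the regime of Corollary 3, although its optimum remains learnable in the limit.

**Limitations and Future Work.** The results are information-theoretic. The menu can have about $M^T$ entries, and we do not show that gradient-based training finds a comparable hypernetwork. The encoder reads blocks of $\lceil\alpha^{-2}\rceil$ examples rather than single examples. We do not claim that the powers of $\alpha$ in Theorem 1 are optimal. A natural next step is to characterize the families of task distributions for which polynomially many public tasks suffice.

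## A Proof of Theorem 1

We use the following standard fact throughout. If $X_1,\dots,X_k$ are centered and sub-Gaussian with variance proxy $\sigma^2$, then
$$\mathbb E\max_i|X_i|\le\sigma\sqrt{2\log(2k)}.\tag{3}$$
A centered average of $j$ independent $[-1,1]$-valued variables has variance proxy $1/j$.

### A.1 From a Private Algorithm to a Codebook

**Lemma 1.** For $K=\lceil e^H\log(1/\alpha)\rceil$, we have $C^*_\pi(K)\le\mathrm{OPT}_\pi(n)+4\alpha$.

*Proof.* Let $A$ be a benchmark algorithm, and let $Q$ be its output law on an arbitrary fixed dataset. We claim that for every dataset $S$ and event $E$,
$$\Pr(A(S)\in E)\ge\alpha\quad\Longrightarrow\quad Q(E)\ge e^{-H}.\tag{4}$$
For pure DP this is group privacy. For zCDP, Proposition 1 and Hölder's inequality give $\alpha\le(e^{\lambda\rho n^2}Q(E))^{(\lambda-1)/\lambda}$. Hence
$$\log\frac1{Q(E)}\le\lambda\rho n^2+\frac\lambda{\lambda-1}\log\frac1\alpha.$$
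The right side equals $H$ at $\lambda=1+\sqrt{\log(1/\alpha)}/(\sqrt\rho\,n)$.

Fix a task $\tau$. Let $t_\tau$ be the lower $\alpha$-quantile of $X=F_\tau(A(S))$, where $S\sim\tau^n$. Then $\Pr(X<t_\tau)\le\alpha$, so $t_\tau\le\mathbb EX+2\alpha$. Also $\Pr(X\le t_\tau)\ge\alpha$. Some dataset therefore satisfies the hypothesis of (4) for $E=\{w:F_\tau(w)\le t_\tau\}$.

Draw $K$ models independently from $Q$. All of them miss $E$ with probability at most $(1-e^{-H})^K\le\alpha$. Their best loss on $\tau$ thus has expectation at most $t_\tau+2\alpha\le\mathbb EX+4\alpha$. Average over $\tau$ and take the infimum over $A$. ∎

### A.2 The Public Menu Contains a Good Codebook

**Lemma 2.** If $K\le\alpha M/T$, the menu (2) satisfies
$$\mathbb E\min_{\mathcal U\subseteq\mathcal W,\ |\mathcal U|\le K}C_\pi(\mathcal U)\le C^*_\pi(K)+4\alpha.$$

*Proof.* Fix models $w_1,\dots,w_K$, and label each task by its best index $k$. Let $\bar\tau_k$ be the mixture of the tasks with label $k$. Condition on the labels of the $M$ public tasks and of one fresh task $\tau$. The public examples with label $k$ are then independent draws from $\bar\tau_k$, and they are independent of $\tau$.

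If there are at least $T$ such examples, let $\hat w_k\in\mathcal W$ be the output of SGD on the first $T$. When $\tau$ has label $k$, Proposition 2 gives
$$\mathbb EF_\tau(\hat w_k)=\mathbb EF_{\bar\tau_k}(\hat w_k)\le F_{\bar\tau_k}(w_k)+2\alpha.$$
If there are fewer, take any $\hat w_k\in\mathcal W$. This costs at most 2 relative to $w_k$.

Among the $M+1$ tasks, at most $KT$ have a label that occurs at most $T$ times. By exchangeability, the second case applies to the label of $\tau$ with probability at most $KT/(M+1)\le\alpha$. Thus $\mathbb EC_\pi(\{\hat w_k\})\le C_\pi(\{w_k\})+4\alpha$. Take the infimum over $w_1,\dots,w_K$. ∎

### A.3 Competing Privately with a Menu

**Lemma 3.** Fix a menu and a task. If $B\ge4\alpha^{-2}\sqrt{L/\rho'}$, the hypernetwork output $\hat w$ satisfies $\mathbb EF_\tau(\hat w)\le\min_{\mathcal W}F_\tau+5\alpha$.

*Proof.* Let $\bar w=B^{-1}\sum_b\mathrm{SGD}_W(S_b)\in W$. Convexity and Proposition 2 give $\mathbb EF_\tau(\bar w)\le\min_{\mathcal W}F_\tau+2\alpha$.

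The point $G\hat w$ is the projection of $G\bar w+\xi$ onto the convex set $GW$. Therefore
$$\|G(\hat w-\bar w)\|^2\le\langle\xi,G(\hat w-\bar w)\rangle.$$
Since $\xi$ is centered and independent of $\bar w$, inequality (3) gives
$$\mathbb E\|G(\hat w-\bar w)\|^2\le\mathbb E\max_{u\in\mathcal W}\langle\xi,Gu\rangle\le2s\sqrt L=\frac{4\sqrt{L/\rho'}}B\le\alpha^2.$$
By (1) on $W$, we have $\|\hat w-\bar w\|^2\le\|G(\hat w-\bar w)\|^2+4\alpha^2$. Hence $\mathbb E\|\hat w-\bar w\|\le\sqrt5\,\alpha$, and the Lipschitz property finishes the proof. ∎

**Lemma 4.** For any loss in $[-1,1]$, the $\epsilon'$-DP exponential mechanism on $\mathcal W$ satisfies
$$\mathbb EF_\tau(\hat w)\le\min_{\mathcal W}F_\tau+\frac{4L}{\epsilon'N}+\sqrt{\frac{2L}N}.$$

*Proof.* The empirical loss $\hat F$ has sensitivity $2/N$. Sampling with weights $\exp(-\epsilon'N\hat F(u)/4)$ is therefore $\epsilon'$-DP (McSherry and Talwar, 2007). The sampled distribution has entropy at most $L$, so its mean empirical loss is at most $\min\hat F+4L/(\epsilon'N)$. Now use $\mathbb E\min\hat F\le\min F_\tau$, and bound $\mathbb E\max(F_\tau-\hat F)$ by (3). ∎

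### A.4 Finishing the Proof

Since $L\lesssim\alpha^{-2}\log M$, the bound on $D$ follows, and the assumption on $N$ implies the hypothesis of Lemma 3. Lemmas 2 and 3 give the first statement.

For $K$ as in Lemma 1, we have $KT/\alpha\le4\alpha^{-3}\log(1/\alpha)e^H$. The second statement follows from the first and Lemma 1. For the exponential mechanism, the assumption on $N$ makes each error term in Lemma 4 at most $\alpha$. ∎

## B Proof of Theorem 2

In the lower bounds, *gain* means negative risk.

### B.1 Recognizing One of Exponentially Many Tasks

**Lemma 5.** Suppose that each of $n$ records is a tag in $[K]$. In each of the following cases there is a private mechanism with outputs in $[K]\cup\{\bot\}$:

- $\epsilon$-DP, with $K\le e^{\epsilon n}$;
- $\rho$-zCDP, with $K\le e^{\rho n^2}$;
- $(\epsilon,\delta)$-DP, with $n\ge1+\epsilon^{-1}\log(1/\delta)$ and any $K$.

When all tags equal $k$, the mechanism outputs $k$ with probability $1/6$. It outputs each other tag with a common probability $p_0\le1/(6K)$ that does not depend on $k$.

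*Proof.* Let $\Phi$ be the standard normal distribution function. For $0\le c\le n$, define $q(c)$ in the three cases by
$$\tfrac12e^{-\epsilon(n-c)},\qquad \Phi\big(-\sqrt{2\rho}\,(n-c)\big),\qquad \frac{e^{\epsilon c}-1}{2(e^{\epsilon n}-1)}.$$
In each case $q$ is increasing and convex, $q(n)=1/2$, and $Kq(0)\le1/2$. The second case uses $\Phi(-x)\le e^{-x^2/2}/2$ for $x\ge0$.

We first check that the Bernoulli laws with parameters $q(c)$ and $q(c+1)$ satisfy the privacy condition in both directions. In the first two cases, they arise by thresholding a Laplace or Gaussian release of the count at $n$. In the third case,
$$q(c+1)-e^\epsilon q(c)=\frac{e^\epsilon-1}{2(e^{\epsilon n}-1)}\le e^{-\epsilon(n-1)}\le\delta.$$
Since $q(c)\le1-q(c+1)$, this also gives $1-q(c)\le e^\epsilon(1-q(c+1))+\delta$. The remaining two inequalities follow from monotonicity.

Let $c_k$ be the count of tag $k$. Convexity gives
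$$\sum_kq(c_k)\le Kq(0)+\sum_k\frac{c_k}n\,q(n)\le1.$$
The mechanism outputs $k$ with probability $q(c_k)/3$, and $\bot$ otherwise.

Suppose one record changes from tag $a$ to tag $b\ne a$. Both output laws are equal-weight mixtures of three components:

1. Output $a$ with probability $q(c_a)$, and $\bot$ otherwise.
2. Output $b$ with probability $q(c_b)$, and $\bot$ otherwise.
3. Output each $k\notin\{a,b\}$ with probability $q(c_k)$, and $\bot$ otherwise.

The first two pairs of components satisfy the privacy condition, and the third component is unchanged. Mixing preserves the condition. ∎

### B.2 An Unseen Task Cannot Be Learned

For $\theta\in[-1,1]^d$, let $\tau_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$. The next lemma is the standard fingerprinting argument.

**Lemma 6.** Let $\theta$ be uniform on $[-1,1]^d$ and $S=(z_1,\dots,z_N)\sim\tau_\theta^N$. Every $(\epsilon',\delta')$-DP algorithm $A$ with values in $\mathbb B$ satisfies
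$$\frac{\mathbb E\langle A(S),\theta\rangle}{\sqrt d}\le\frac{Ne^{\epsilon'}}{4\sqrt d}+N\delta'.$$

*Proof.* Let $g(\theta)=\mathbb E[A(S)\mid\theta]$. Differentiating the product probabilities gives
$$(1-\theta_j^2)\,\partial_jg_j(\theta)=\mathbb E\Big[A_j(S)\sum_i(z_{ij}-\theta_j)\ \Big|\ \theta\Big].$$
Integrating by parts in $\theta_j$ and summing over $j$ yields
$$2\,\mathbb E\langle A(S),\theta\rangle=\sum_i\mathbb EX_i,\qquad X_i=\langle A(S),z_i-\theta\rangle.$$

Let $S^{(i)}$ be $S$ with $z_i$ resampled, and let $X_i'=\langle A(S^{(i)}),z_i-\theta\rangle$. Then $\mathbb EX_i'=0$ and $\mathbb E(X_i')^2\le1$, so $\mathbb E(X_i')_+\le1/2$. Privacy gives $\Pr(X_i>t)\le e^{\epsilon'}\Pr(X_i'>t)+\delta'$. Since $|X_i|\le2\sqrt d$, integrating over $0\le t\le2\sqrt d$ gives $\mathbb EX_i\le e^{\epsilon'}/2+2\sqrt d\,\delta'$. ∎

### B.3 Finishing the Proof

Let $K=\lfloor e^{H_0}\rfloor\ge e^{H_0}/2$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $[-1,1]^d$, and let $\pi$ be uniform on the tasks $\tau_{\theta_k}$. All expectations below include this draw.

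**The benchmark.** Give each example $z$ the tag $\arg\max_j\langle z,\theta_j\rangle$ and run the mechanism of Lemma 5. Return $\theta_j/\sqrt d$ on output $j$, and return $0$ on output $\bot$. Tags are computed separately for each record, so this algorithm is private.

Let $z\sim\tau_{\theta_k}$. The inner product $\langle z,\theta_j\rangle$ is a sum of $d$ independent $[-1,1]$-valued terms. Its mean is $d/3$ if $j=k$ and zero otherwise. By Hoeffding's inequality at deviation $d/6$, some tag is wrong with probability at most $nKe^{-d/72}$.

If the true tags were used, the expected gain would be exactly $\frac16\cdot\frac13$, because $\mathbb E\langle\theta_j,\theta_k\rangle=0$ for $j\ne k$. The actual expected gain is therefore at least
$$\frac1{18}-2nKe^{-d/72}\ge\frac1{18}-\frac1{200},$$
where we used $K\le e^{d/100}$ and $d\ge260\log(400n)$.

**The meta-learner.** The index of the private task occurs among the public tasks with probability at most $M/K\le1/100$. In that case the gain is at most one. Otherwise, the parameter of the private task is uniform and independent of the public data. Lemma 6 then bounds the expected gain by $1/200+1/200$.

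The regret, averaged over $\pi$, is at least $1/18-1/200-2/100>1/40$. Hence it exceeds $1/40$ for some $\pi$. ∎

## C Proof of Theorem 4

### C.1 Upper Bounds

**Lemma 7.** For linear prediction and any menu $\mathcal W$, there is a $\rho$-zCDP algorithm with
$$\mathbb EF_\tau(\hat w)\le\min_{\mathcal W}F_\tau+\frac{3\sqrt{L/\rho}}N+\frac2{\sqrt N}.$$

*Proof.* Put $J=\lceil\rho N^2\rceil$, $\sigma^2=2J/(\rho N^2)\ge2$, and $\eta=\sqrt{L/(J\sigma^2)}$. Start with the uniform distribution $p_1$ on $\mathcal W$. At step $j\le J$, let $w_j=\sum_up_j(u)u$, and let $g_j$ be the average of the per-example subgradients at $w_j$. Draw $\xi_j\sim\mathcal N(0,\sigma^2I)$ and update
$$p_{j+1}(u)=p_j(u)\,e^{-\eta\langle g_j+\xi_j,u\rangle}/Z_j,$$
where $Z_j$ normalizes the weights. Output the average $\hat w$ of the $w_j$. Each $g_j$ has sensitivity $2/N$, so the algorithm is $\rho$-zCDP.

Jensen's inequality over $\xi_j$, followed by Hoeffding's lemma, gives
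$$\mathbb E_{\xi_j}\log Z_j\le-\eta\langle g_j,w_j\rangle+\eta^2(1+\sigma^2)/2.$$
For every $u\in\mathcal W$, telescoping gives $\sum_j\log Z_j\ge-L-\eta\sum_j\langle g_j+\xi_j,u\rangle$. Combining the two bounds and using convexity,
$$\mathbb E[\hat F(\hat w)-\hat F(u)]\le\frac L{\eta J}+\eta\sigma^2=\frac{2\sqrt{2L/\rho}}N.$$
Finally, symmetrization and contraction give $\mathbb E\sup_{\mathbb B}(F_\tau-\hat F)\le2/\sqrt N$ (Shalev-Shwartz and Ben-David, 2014, Chapter 26). ∎

**Lemma 8.** Fix a menu $\mathcal W$, an integer $K$, and a loss in $[-1,1]$. From $M'\ge2KL/\alpha^2$ fresh tasks with $m\ge2L/\alpha^2$ examples each, one can choose $\hat{\mathcal U}\subseteq\mathcal W$ of size at most $K$ with
$$\mathbb EC_\pi(\hat{\mathcal U})\le\min_{\mathcal U\subseteq\mathcal W,\ |\mathcal U|\le K}C_\pi(\mathcal U)+4\alpha.$$

*Proof.* Minimize the average over the fresh tasks of $\min_{u\in\mathcal U}\hat F(u)$. By (3), replacing each $\hat F$ by its population version changes this objective, uniformly in $\mathcal U$, by at most $\sqrt{2L/m}\le\alpha$ in expectation.

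There are at most $|\mathcal W|^K$ candidate sets. Applying (3) again, the resulting averages differ from $C_\pi$, uniformly, by at most $\sqrt{2KL/M'}\le\alpha$ in expectation. The minimizer loses at most twice the total deviation. ∎

It suffices to obtain regret $O(\alpha)$ and then rescale $\alpha$. Take $K$ from Lemma 1, and build the menu (2) from $\lceil KT/\alpha\rceil$ tasks. For large $n$, we have $\log(2K)\lesssim\rho n^2$ and $L\lesssim\rho n^2/\alpha^2$.

- For part 2, combine Lemmas 1, 2 and 7. Then $N\gtrsim n/\alpha^2$ suffices.
- For part 1, first prune the menu by Lemma 8. Lemma 7 then applies with $\log(2K)$ in place of $L$, so $N\gtrsim n/\alpha+\alpha^{-2}$ suffices. The first term dominates for large $n$.
- For part 3, replace SGD in (2) by a non-private learner with expected excess risk at most $2\alpha$, and let $T$ be its sample size. The proofs of Lemmas 1 and 2 are unchanged. Prune by Lemma 8 and apply Lemma 4 with $\epsilon'=\sqrt{2\rho}$. Then $N\gtrsim\sqrt\rho\,n^2/\alpha+\rho n^2/\alpha^2$ suffices.

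In parts 1 and 2, the total number of public tasks is $e^H\,\mathrm{poly}(H,1/\alpha)=\exp((1+o(1))\rho n^2)$.

### C.2 Lower Bounds

**Lemma 9.** Let $k$ be uniform on $[K]$, with $K\ge2$. Given $k$, let $v\sim P_k$ lie in the unit ball of $\mathbb R^K$. Suppose that $\mathrm{KL}(P_k\|Q)\le I$ for all $k$, for one law $Q$ on that ball. Then $\mathbb Ev_k^2\le(I+1)/\log K$.

*Proof.* For $x\in[0,1]$, we have $K^x\le1+(K-1)x$. Hence $K^{-1}\sum_kK^{v_k^2}\le2$ for every $v$ in the ball. The Donsker–Varadhan inequality gives $\log K\cdot\mathbb Ev_k^2\le I+\log2$. ∎

For parts 1 and 2, let $K=\lfloor e^{\rho n^2}\rfloor$ and use the loss $-\langle w,x\rangle$. If $c$ is binomial with mean at most $n/20$, then $\mathbb Ec^2\le n^2/400+n/20$. For large $n$, this gives
$$\sqrt{\frac{\rho\,\mathbb Ec^2+1}{\log K}}\le\frac1{18}.\tag{5}$$
Each benchmark below runs the mechanism of Lemma 5 and returns the model $0$ on output $\bot$.

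**Part 1.** Let $\gamma=12\alpha$ and suppose $N\le n/(20\gamma)$. An example is a pair $(x,t)$, with $x\in\{0,e_1,\dots,e_K\}$ and an identifier $t\in\mathbb N$ that the loss ignores. Given $M\ge1$, draw a uniform map $\kappa:[72M]\to[K]$. In task $t$, every example has identifier $t$. Its vector is $e_{\kappa(t)}$ with probability $\gamma$ and $0$ otherwise. Let $\pi$ be uniform on these $72M$ tasks.

The benchmark uses the tag $\kappa(t)$ and returns $e_k$ on output $k$. Its gain is $\gamma/6$.

Except with probability at most $1/72$, the identifier of the private task is absent from the public data. Then $k=\kappa(t)$ is uniform and independent of $t$ and the public data. Condition also on the $c$ positions at which $x\ne0$. The private dataset differs in $c$ examples from the all-zero dataset with identifier $t$. Proposition 1, Lemma 9 and (5) give $\mathbb E\hat w_k\le1/18$.

The average regret is therefore at least $\gamma(1/6-1/18-1/72)>\alpha$. Thus $N^*>n/(240\alpha)$.

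**Part 2.** Let $r=\lfloor(12\alpha)^{-2}\rfloor$ and suppose $N\le rn/20$. Index the coordinates by $[r]\times[K]$, and draw independent uniform permutations $\sigma_1,\dots,\sigma_r$ of $[K]$. Task $k$ is uniform on $\{e_{i,\sigma_i(k)}:i\in[r]\}$, and $\pi$ is uniform on the $K$ tasks.

The benchmark gives $e_{i,j}$ the tag $\sigma_i^{-1}(j)$. On output $k$, it returns $r^{-1/2}\sum_ie_{i,\sigma_i(k)}$. Its gain is $r^{-1/2}/6$.

A single example from a random task is uniform on all $rK$ basis vectors, whatever the permutations are. When $m=1$, the indices $j_i=\sigma_i(k)$ of the private task are therefore independent, uniform, and independent of the public data.

Write the $i$th block of $\hat w$ as $a_iv_i$, with $\|v_i\|=1$ and $\sum_ia_i^2\le1$. Condition on the public data, on the other indices, and on the block to which each private example belongs. Changing $j_i$ changes only the $c\sim\mathrm{Bin}(N,1/r)$ examples in block $i$. Proposition 1, Lemma 9 and (5) give $\mathbb Ev_{i,j_i}^2\le18^{-2}$. By Cauchy–Schwarz, the gain is
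$$\frac1r\,\mathbb E\sum_ia_iv_{i,j_i}\le\frac1r\Big(\sum_i\mathbb Ev_{i,j_i}^2\Big)^{1/2}\le\frac1{18\sqrt r}.$$
The average regret is at least $r^{-1/2}/9>\alpha$. Thus $N^*>rn/20\gtrsim n/\alpha^2$.

**Part 3.** Let $r=\lfloor\rho n^2\rfloor$ and $K=2^r$, and suppose $N\le10^{-5}r/\sqrt\rho$. The models are $0,1,\dots,K$. An example is $(x,t)\in\{\pm1\}^K\times\mathbb N$. Model $k\ge1$ has loss $-x_k$, and model $0$ has loss zero. The problem is learnable because it has finitely many models.

Let $\pi$ be uniform on $250M$ independently generated tasks. Task $t$ has identifier $t$ and is uniform on $r$ independent uniform sign vectors $x^1,\dots,x^r$. The gain of model $k$ on this task is $Y_k=r^{-1}\sum_jx^j_k$. We have $\max_kY_k=1$ with probability at least $1-1/e$, so $\mathbb E\max_kY_k\ge1-2/e$.

The benchmark reads the identifier and uses the best model of that task as the tag. Since $\mathbb EY_k=0$, its expected gain is $(1/6-p_0)\,\mathbb E\max_kY_k$. This is at least $1/32$ for large $n$.

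Suppose the private task is unseen. Condition on the public data, the identifier, and the index $j$ of each private example. Let $c_j$ count the examples with index $j$, and let $\hat k$ be the output. Independence of the $x^j$ and Proposition 1 bound the mutual information:
$$I(x^{1:r};\hat k)\le\sum_jI(x^j;\hat k\mid x^{-j})\le\rho\sum_jc_j^2.$$
Each $Y_k$ has variance proxy $1/r$. The Donsker–Varadhan inequality therefore bounds the expected gain by $\sqrt{2I(x^{1:r};\hat k)/r}$, as in Russo and Zou (2016). After averaging over the counts, this is at most
$$\sqrt{2\rho\,(N^2/r^2+N/r)}<0.007.$$
The average regret exceeds $1/32-0.007-1/250>1/50$. Thus $N^*\gtrsim\sqrt\rho\,n^2$. ∎

## D Proof of Theorem 5

Embed the example space as a Borel subset of the Cantor space $\mathcal C=\{0,1\}^{\mathbb N}$. A private algorithm extends privately to $X=\mathcal C^n$ by replacing every record outside that subset with a fixed example. The set $\mathcal E\subseteq X^2$ of adjacent pairs is compact and contains the diagonal.

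**Lemma 10.** Fix $\pi$ and a finite set $Y\subset\mathbb B$. Among private algorithms with outputs in $Y$, the infimum of $R_\pi$ is unchanged if the output probabilities are required to be continuous on $X$.

*Proof.* Let $u$ be the uniform distribution on $Y$, and let $V=\{v\in\mathbb R^Y:\sum_yv_y=0\}$. Write an algorithm as $u+g$, where $g:X\to V$ is bounded and Borel. Its risk is $R_\pi(u)-\Lambda_0(g)$, where
$$\Lambda_0(g)=-\mathbb E\sum_{y\in Y}g_y(S)F_\tau(y).$$
The functional $\Lambda_0$ is integration against a finite vector measure on $X$.

Let $\Gamma\subset V^2$ consist of the pairs $(v,v')$ for which $u+v$ and $u+v'$ are distributions satisfying the privacy condition in both directions. This set is convex. It is compact, using lower semicontinuity of Rényi divergence in the zCDP case. It contains a neighborhood of zero, because distributions with likelihood ratios close to one satisfy all three conditions (Proposition 1).

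Let $\gamma$ be the gauge of $\Gamma$. For continuous $h:\mathcal E\to V^2$, define the sublinear functional $p(h)=\max_{e\in\mathcal E}\gamma(h(e))$. Define the injective linear map $(\mathcal Lg)(S,S')=(g(S),g(S'))$. Then $u+g$ is private exactly when $\mathcal Lg$ takes values in $\Gamma$. Put
$$\beta=\sup\{\Lambda_0(g):g\text{ continuous},\ p(\mathcal Lg)\le1\}\in[0,\infty).$$
By homogeneity, $\Lambda_0(g)\le\beta\,p(\mathcal Lg)$ for every continuous $g$.

The Hahn–Banach theorem gives a linear functional $\Lambda$ on $C(\mathcal E,V^2)$ with $\Lambda\le\beta p$ and $\Lambda(\mathcal Lg)=\Lambda_0(g)$. It is bounded because $\Gamma$ contains a neighborhood of zero. By the Riesz representation theorem, it is integration against a finite vector measure $\mu$. The identity
$$\Lambda_0(g)=\int_{\mathcal E}\langle\mathcal Lg,d\mu\rangle$$
extends from continuous to bounded Borel $g$, since both sides integrate $g$ against finite vector measures on $X$.

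Now let $u+g$ be any Borel private algorithm. Approximate $\mathcal Lg$ in $L^1(|\mu|)$ by continuous functions, and compose these with the nearest-point projection onto $\Gamma$. The resulting functions $h_j$ are continuous, still converge to $\mathcal Lg$, and satisfy $p(h_j)\le1$. Hence $\Lambda_0(g)=\lim_j\Lambda(h_j)\le\beta$. ∎

**A countable family.** Fix finite nets $Y_1,Y_2,\dots$ of $\mathbb B$ with radii tending to zero. Rounding the output of an algorithm to $Y_i$ preserves privacy and changes its risk by an amount that tends to zero. By Lemma 10, it then suffices to consider continuous algorithms.

Replace all but the first $j$ bits of every record by zeros. This preserves privacy. By uniform continuity, it changes the output probabilities of a continuous algorithm by an amount that tends to zero uniformly as $j\to\infty$.

For fixed $i$ and $j$, the private algorithms that read $j$ bits per record and have outputs in $Y_i$ form a subset of a finite-dimensional space. Choose a countable dense subset of each such set, and enumerate their union as $A_1,A_2,\dots$. This family does not depend on $\pi$, every member is exactly private, and
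$$\inf_kR_\pi(A_k)=\mathrm{OPT}_\pi(n)\qquad\text{for every }\pi.$$

**Finishing the proof.** For each $k\le M$ and each public task, run $A_k$ on the first $n$ examples and evaluate its loss on the last one. Return the algorithm with the smallest average loss. By (3),
$$\mathrm{OPT}_\pi(n)\le\mathbb ER_\pi(\hat A)\le\min_{k\le M}R_\pi(A_k)+2\sqrt{\frac{2\log(2M)}M}.$$
The right side tends to $\mathrm{OPT}_\pi(n)$. ∎
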